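\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\textbf{Relaxed optimal control of $G$-neutral stochastic functional
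differential equations with controlled diffusion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multidimensional neutral stochastic functional differential equations driven by
$G$-Brownian motion, in which a control with values in a compact set enters the drift, the
quadratic variation term and a possibly degenerate diffusion coefficient. The coefficients are
Lipschitz in the past segment of the state and continuous in the control and in the noise path.
The neutral term is continuous and contracts the recent past, and the costs are continuous with
polynomial growth. We prove that an optimal relaxed control exists in a weak formulation, and
that its cost equals the infimum over strict controls, the latter being defined consistently
under each prior. For scalar equations without memory, with uncontrolled diffusion and bounded
Lipschitz data, we construct an optimal relaxed control adapted to the $G$-Brownian motion. Two
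examples show that such an adapted minimizer may fail to exist with memory, or in dimension two.
\end{abstract}

\section{Introduction}

When the volatility of a noise is only known to lie in a given set, a decision has to be judged
against a family $\cP$ of possibly singular probability measures. Peng \cite{peng07} introduced
the $G$-expectation $\widehat E$ and the $G$-Brownian motion $B$ for such situations, and
\cite{dm,dhp} developed the dual description $\widehat E=\sup_{\PP\in\cP}E^{\PP}$. Equations
driven by $B$ are studied in \cite{peng07,gao}, neutral functional equations ($G$-NSFDEs) in
\cite{faiz}, and dynamic programming in \cite{hjy}. This paper concerns the controlled $G$-NSFDE
\begin{equation}\label{state}
\left\{\begin{array}{l}
d[X(t)-Q(t,X_t)]=b(t,X_t,u_t)\,dt+\gamma(t,X_t,u_t)\cdot d\langle B\rangle_t
+\sigma(t,X_t,u_t)\,dB_t,\\[2pt]
X_0=\eta,
\end{array}\right.
\end{equation}
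where $X_t=\{X(t+\theta):-\tau\le\theta\le0\}$, with the cost
\begin{equation}\label{cost}
J(u)=\sup_{\PP\in\cP}E^{\PP}\Big[\int_0^T\cL(t,X_t,u_t)\,dt+\Psi(X_T)\Big].
\end{equation}

The closest earlier result is the main theorem of Elgroud, Boutabia, Redjil and Kebiri
\cite{ebrk}. It asserts that strict and relaxed controls have the same value, and that some
relaxed control adapted to $B$ is optimal. It follows the work of Redjil and Choutri \cite{rc}
on $G$-SDEs; see also \cite{ke} for delay equations. In these papers the diffusion is
uncontrolled. In \cite{ebrk} the state and the noise are scalar, $b,\gamma,\sigma,\cL,\Psi$ are
bounded, and $Q$ has Lipschitz constant $k_0<1/4$. Moreover, the Lipschitz conditions there are
written in terms of $|x(0)-y(0)|$, so the coefficients cannot depend on the past of the state.

We prove the following.
\begin{enumerate}
\item Let the dimensions be arbitrary, the diffusion controlled and possibly degenerate, the
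coefficients Lipschitz for the supremum norm of the segment, $k_0<1$, and the costs continuous
with polynomial growth. Then an optimal relaxed control exists in a weak formulation, and its
cost is the infimum over strict controls (Theorem~\ref{main}).
\item Suppose in addition that the state is scalar, that there is no memory, that the diffusion
is uncontrolled and that the data are bounded and Lipschitz, as in \cite{ebrk}. Then an optimal
relaxed control adapted to $B$ exists, for every $k_0<1$ (Theorem~\ref{scalar}).
\item The conclusion of item 2 is false for scalar problems with memory, and for planar problems
without memory (Proposition~\ref{counter}). So item 1 cannot be stated for relaxed controls
adapted to $B$.
\end{enumerate}
Two restrictions should be noted. We assume that $Q$ is continuous and that random coefficients
are continuous in the noise path, whereas \cite{ebrk} allows measurable dependence. Also, a
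strict control is in general a consistent family of processes indexed by $\PP\in\cP$, as It\^o
integrals are. When the diffusion is uncontrolled, single processes give the same value.

We do not use the results of \cite{ebrk,rc}, because their proofs meet two obstacles. The usual
chattering approximation is not uniform over $\cP$ (Remark~\ref{chat}). And minimizing under each
$\PP$ separately does not produce one adapted control. In fact, Proposition~\ref{counter} shows
that the existence assertion of \cite[Theorem~4.2]{rc} does not hold in the generality stated
there.

Our weak formulation extends the compactification method and the martingale measures of
\cite{eknj,ekm}. Compactness of sublinear expectations is due to Peng \cite{peng10}, and weak
solutions of $G$-SDEs appear in \cite{gpp}. To compare the two values we view the problem as a
game against nature. We use discrete games in the spirit of Fleming and Souganidis \cite{fs},
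local consistency conditions as in \cite{kd}, and the method of Barles and Souganidis \cite{bs}.
Values of related robust problems and path-dependent games are studied in \cite{sirbu,ptz}. The
scalar result rests on the familiar idea that the maximum of two optimal trajectories is optimal
(cf.\ \cite{topkis}), which we make uniform over $\cP$ with a cut-off function of
Yamada--Watanabe type \cite{yw}. The examples adapt Tsirelson's equation \cite{tsi}, which Wang
and Zhang \cite{wz} used to rule out strong optimal controls in a classical problem.

\textbf{Motivation:} Consider a particle steered through a viscous medium. The reaction of the
medium depends on the past motion, and the intensity of the noise is known only within bounds.
An actuator usually adds noise that grows with its effort, so the control also enters the
diffusion. Such a model needs both memory and a controlled diffusion. Our assumptions cover, for
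instance, the coefficients $c\int_{t-\tau}^tX(s)\,ds$ that are simulated in \cite{ebrk}.

Section~\ref{prelim} collects the tools. Section~\ref{form} defines the controls, solves the
state equation and proves the two theorems. Section~\ref{examples} contains the examples.

\section{Preliminaries}\label{prelim}

Let $\Omega=C_0([0,T];\R^d)$ be the space of continuous paths starting at $0$, with canonical
process $B$ and raw filtration $\FF=(\cF_t)$. Let $\mathbb S^d$ be the space of symmetric
matrices, and $\Sigma\subset\mathbb S^d$ a nonempty compact convex set of nonnegative matrices.
Let $\cP$ be the convex set of laws under which $B$ is a martingale and $\langle B\rangle$ is
absolutely continuous with density in $\Sigma$. Then $\widehat E=\sup_{\PP\in\cP}E^\PP$ extends
the $G$-expectation with $G(X)=\frac12\max_{a\in\Sigma}\tr(aX)$; see \cite[Section~3]{nvh}. The
dyadic quadratic sums of $B$ converge almost surely under every $\PP\in\cP$. Differentiating
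their limit from the left gives a $\Sigma$-valued $\FF$-progressive process $\hat a$ such that
$d\langle B\rangle_t=\hat a_t\,dt$ under every $\PP\in\cP$.

Let $\cF_t^*$ be the universal completion of $\cF_t$, let $\FF^*=(\cF_t^*)$, and let $\FF^{\cP}$
be the universal filtration of \cite{stz}, which is the one used in \cite{ebrk,rc}. We need only
that $\FF\subset\FF^*\subset\FF^{\cP}$, and that for each $\PP\in\cP$ an $\FF^{\cP}$-progressive
process agrees $dt\otimes\PP$-a.e.\ with an $\FF$-progressive one.

\begin{proposition}[{\cite[Theorem~2.3 and Proposition~3.1]{nvh}}]\label{nvh}
Let $\PP\in\cP$ and $s\le t\le T$.
\begin{enumerate}
\item[(i)] Let $\omega\mapsto\PP_\omega\in\cP$ be an $\cF_s$-measurable kernel. The law that
equals $\PP$ on $\cF_s$, and under which the increments of $B$ after $s$ have conditional law
$\PP_\omega$ (restricted to $[0,T-s]$), belongs to $\cP$.
\item[(ii)] For a bounded Borel function $\chi$ there is an $\cF_t^*$-measurable function
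$\widehat E_t[\chi]$, with the same bound and not depending on $\PP$, such that $\PP$-a.s.
\[
\widehat E_t[\chi]=\esssup_{\PP'\in\cP,\ \PP'=\PP\text{ on }\cF_t}E^{\PP'}[\chi\mid\cF_t],
\qquad E^\PP\big[\widehat E_t[\chi]\mid\cF_s\big]\le\widehat E_s[\chi].
\]
\end{enumerate}
\end{proposition}

We also need a standard comparison principle, whose short proof we recall.

\begin{lemma}\label{comparison}
Let $H:\R^m\times\mathbb S^m\to\R$ be Lipschitz and nondecreasing in the matrix variable. Let
$U^+$ and $U^-$ be bounded on $[0,\infty)\times\R^m$, and respectively an upper semicontinuous
viscosity subsolution and a lower semicontinuous viscosity supersolution of
$\partial_sU=H(DU,D^2U)$ for $s>0$. If $U^+\le U^-$ at $s=0$, then $U^+\le U^-$ everywhere.
\end{lemma}

\begin{proof}
Suppose not, and put $\varpi(z)=(1+|z|^2)^{1/2}$. For all small $\delta,\lambda>0$ the function
$U^+-U^--\delta s-\lambda\varpi$ has a positive maximum, attained only where $s>0$. Hence, for
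small $\eps$,
\[
U^+(s,z)-U^-(s,z')-\delta s-\lambda\varpi(z)-|z-z'|^2/\eps
\]
attains its maximum at a point with $s>0$. The parabolic theorem of sums
\cite[Theorem~8.3]{cil} gives $q\in\R^m$ and matrices $X\le X'$ with
$\delta\le H(q+\lambda D\varpi,X+\lambda D^2\varpi)-H(q,X')\le C\lambda$. This is false for
small $\lambda$.
\end{proof}

\section{Formulation of the problem}\label{form}

Let $\A$ be a compact metric space, $\cP(\A)$ the set of probability measures on $\A$, $\tau>0$,
$\mathcal C=C([-\tau,0];\R^n)$ and $\eta\in\mathcal C$. Supremum norms are written $\|\cdot\|$.
The functions $b$, $\gamma=(\gamma^{ij})_{i,j\le d}$, $\sigma$ and $\cL$ are defined on
$[0,T]\times\Omega\times\mathcal C\times\A$. Here $b$ and $\gamma^{ij}$ take values in $\R^n$,
$\sigma$ in $\R^{n\times d}$ and $\cL$ in $\R$, and $\gamma\cdot a=\sum\gamma^{ij}a_{ij}$. These
functions are Borel, and continuous in $(\omega,x,\xi)$ for each $t$. The functions
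$Q:[0,T]\times\Omega\times\mathcal C\to\R^n$ and $\Psi:\Omega\times\mathcal C\to\R$ are
continuous. At time $t$, all data depend on $\omega$ only through $\omega(\cdot\wedge t)$, and we
usually omit $\omega$. We assume the following, uniformly in $(t,\omega,\xi)$.
\begin{description}
\item[$(A_1)$] For $F=b,\gamma,\sigma$, we have $|F(t,0,\xi)|\le K$ and
$|F(t,x,\xi)-F(t,x',\xi)|\le K\|x-x'\|$.
\item[$(A_2)$] We have $|Q(t,0)|\le K$, and there are $k_0<1$ and $\tau_0\in(0,\tau]$ such that
\[
|Q(t,x)-Q(t,x')|\le k_0\sup_{[-\tau_0,0]}|x-x'|+K\sup_{[-\tau,-\tau_0]}|x-x'|.
\]
\item[$(A_3)$] For some $r_0\ge0$, we have $|\cL(t,x,\xi)|+|\Psi(x)|\le K(1+\|x\|^{r_0})$.
\end{description}
Condition $(A_2)$ is a form of the usual non-atomicity at zero \cite{hale}. The Lipschitz bound
holds for every contraction of $\mathcal C$, and for $Q(t,x)=Dx(-\tau)$ with any matrix $D$.
Constants $C$ never depend on the control or on the probability measure.

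\subsection{Relaxed controls for $G$-NSFDEs}

\begin{definition}
A \emph{strict control} is a family $u=(u^\PP)_{\PP\in\cP}$ of $\A$-valued $\FF$-progressive
processes such that $u^{\PP'}=u^\PP$, $dt\otimes\PP'$-a.e., whenever $\PP'\ll\PP$. We write $\cU$
for the set of strict controls.
\end{definition}

Consistent families of this kind are customary in quasi-sure analysis \cite{stz,cohen}. In
\eqref{state} and \eqref{cost}, the process $u^\PP$ is used under $\PP$. Comparing $u^\PP$ and
$u^{\PP'}$ with $u^{(\PP+\PP')/2}$, we see that
\begin{equation}\label{consistent}
\PP=\PP'\text{ on }\cF_s\quad\Longrightarrow\quad u^\PP=u^{\PP'}\text{ on }[0,s],\quad
dt\otimes\PP\text{-a.e.}
\end{equation}
Let $\cU_0$ and $\cR_0$ be the sets of $\FF^{\cP}$-progressive processes with values in $\A$ and
in $\cP(\A)$. These are the controls of \cite{ebrk}, and $\cU_0\subset\cU$. We call the elements
of $\cR_0$ \emph{strong relaxed controls}, and use them only when $\sigma$ does not depend on
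$\xi$. Their state and cost are defined by integrating $b,\gamma,\cL$ against $\mu_t(d\xi)$.

With a controlled diffusion, the noise has to be split according to the action in use. Fix
$\varphi_0=1,\varphi_1,\varphi_2,\dots\in C(\A)$ whose closed linear span $\mathcal S$ contains
all entries of all the functions $\sigma(t,\omega,x,\cdot)$. If $\sigma$ does not depend on
$\xi$, take $\varphi_k=1$ for all $k$. Let $\mathbb V$ be the compact space of measures on
$[0,T]\times\A\times\Sigma$ with Lebesgue time marginal, and put
\[
\bar\Omega=\Omega^{\mathbb N}\times\mathbb V,\qquad\text{with coordinates }
\big((M^k)_{k\ge0},\Lambda\big)\text{ and }B:=M^0.
\]
Let $\bar\cF_t$ be generated by the restrictions of the coordinates to $[0,t]$. These
restrictions are continuous maps. Write $\Lambda=\Lambda_t(d\xi,da)\,dt$ with $\Lambda_t$
progressive. Let $\cK$ be the set of laws on $\bar\Omega$ under which the $M^k$ are martingales
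with
\begin{equation}\label{bracket}
\langle M^k,M^l\rangle_t=\int_0^t\!\int\varphi_k(\xi)\varphi_l(\xi)\,a\,\Lambda_s(d\xi,da)\,ds.
\end{equation}
The set $\cK$ is weakly compact. Indeed, the bounds $E|M^k_t-M^k_s|^4\le C_k|t-s|^2$ give
tightness and uniform integrability, so the martingale identities, tested against bounded
continuous $\bar\cF_s$-measurable functions, pass to weak limits.

Let $\cK_0\subset\cK$ consist of the laws under which
$\Lambda_t(d\xi,da)=\mu_t(d\xi)\delta_{a_t}(da)$ for a.e.\ $t$, almost surely. Equivalently, the
$\Sigma$-marginal of $\Lambda_t$ is a Dirac mass. By \eqref{bracket}, $a_t=d\langle B\rangle_t/dt$
in that case.

\begin{definition}\label{relaxed}
A \emph{relaxed control} is a nonempty set $\cQ\subset\cK_0$ with the following property. Let
$\QQ\in\cQ$, $s<T$ and $\PP_1,\dots,\PP_r\in\cP$, and let $\psi_1,\dots,\psi_r\ge0$ be
$\bar\cF_s$-measurable with sum $1$. Then there is $\QQ'\in\cQ$, equal to $\QQ$ on $\bar\cF_s$,
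under which the increments of $B$ after $s$ have conditional law $\sum_i\psi_i\PP_i$ (restricted
to $[0,T-s]$) given $\bar\cF_s$. We write $\cR$ for the set of relaxed controls.
\end{definition}

Thus the control process is $\mu$, and whatever has happened up to time $s$, nature can still
choose any volatility scenario afterwards. This is the counterpart of the classical requirement
that $B$ remain a Brownian motion in the enlarged filtration. Taking $s=0$ shows that the laws of
$B$ under the members of $\cQ$ form exactly $\cP$. So $B$ is a $G$-Brownian motion under
$\sup_{\QQ\in\cQ}E^\QQ$. If $\Sigma$ is a single point, every singleton in $\cK$ is a relaxed
control, as in \cite{eknj,ekm}.

For $u\in\cU$ and $\PP\in\cP$, let $\QQ^{u,\PP}\in\cK_0$ be the law under $\PP$ of the \emph{lift}
\[
M^k=\int_0^\cdot\varphi_k(u^\PP_t)\,dB_t,\qquad\Lambda_t=\delta_{u^\PP_t}\otimes\delta_{\hat a_t}.
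\]
If $\sigma$ is uncontrolled and $\mu\in\cR_0$, define $\QQ^{\mu,\PP}$ likewise, with $M^k=B$ and
$\Lambda_t=\mu_t\otimes\delta_{\hat a_t}$.

\begin{lemma}\label{embed}
The sets $\cQ^u=\{\QQ^{u,\PP}:\PP\in\cP\}$ and $\cQ^\mu=\{\QQ^{\mu,\PP}:\PP\in\cP\}$ are relaxed
controls.
\end{lemma}

\begin{proof}
Take $\QQ=\QQ^{u,\PP}$ and data as in Definition~\ref{relaxed}. Composed with the lift, the
$\psi_i$ agree $\PP$-a.s.\ with $\cF_s$-measurable weights. Paste $\PP$ at time $s$ with the
kernel $\sum\psi_i\PP_i$, which gives $\PP'\in\cP$ by Proposition~\ref{nvh}(i). By
\eqref{consistent}, the lifts under $\PP$ and $\PP'$ agree on $[0,s]$. So $\QQ'=\QQ^{u,\PP'}$ has
the required properties. The same argument applies to $\mu$.
\end{proof}

\subsection{Existence and uniqueness of the state}

Fix $\QQ\in\cK$. For a finite sum $h_t(\xi)=\sum h^k_t\varphi_k(\xi)$ with bounded progressive
matrices $h^k$, set $\int\!\!\int h\,M(dt,d\xi)=\sum\int h^k\,dM^k$. By \eqref{bracket}, this
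martingale has bracket $\int\!\!\int h\,a\,h^\top\Lambda_t(d\xi,da)\,dt$. By density, the integral
and this formula extend to all progressive $h$ with entries in $\mathcal S$ and
$E^\QQ\int_0^T\|h_t\|^2dt<\infty$. The relaxed state equation is
\begin{equation}\label{rstate}
d[X(t)-Q(t,X_t)]=\int(b+\gamma\cdot a)(t,X_t,\xi)\,\Lambda_t(d\xi,da)\,dt
+\int_\A\sigma(t,X_t,\xi)\,M(dt,d\xi),
\end{equation}
with $X_0=\eta$. For $\QQ\in\cK_0$, the first term on the right is
$\int b\,d\mu_t\,dt+\int\gamma\,d\mu_t\cdot d\langle B\rangle_t$, as in \cite{ebrk}.

\begin{proposition}\label{wellposed}
Under $(A_1)$ and $(A_2)$, equation \eqref{rstate} has a unique continuous adapted solution under
each $\QQ\in\cK$, and $\sup_{\QQ\in\cK}E^\QQ\|X\|^p<\infty$ for all $p\ge 1$. The same holds for
\eqref{state} under each $\PP\in\cP$.
\end{proposition}

\begin{proof}
For $\omega\in\Omega$ and $y\in C_0([0,T];\R^n)$, consider the equation
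\begin{equation}\label{neutral}
x(t)=\eta(0)-Q(0,\eta)+y(t)+Q(t,\omega,x_t),\quad t\in[0,T],\qquad x_0=\eta.
\end{equation}
On continuous paths with $x_0=\eta$, use the distance $\sup_te^{-\lambda t}|x(t)-x'(t)|$. The
right side has Lipschitz constant $k_0+Ke^{-\lambda\tau_0}$, which is less than $1$ for large
$\lambda$. So \eqref{neutral} has a unique solution $x=\Gamma(\omega,y)$. As the fixed point of a
uniform contraction, $\Gamma$ is continuous, is Lipschitz in $y$ uniformly in $\omega$, and
satisfies $\|\Gamma(\omega,0)\|\le C$. By uniqueness on each interval $[0,t]$, it is
nonanticipative.

The substitution $X=\Gamma(B,Y)$ turns \eqref{rstate} and \eqref{state} into equations for $Y$
with $Y(0)=0$, no neutral term, and nonanticipative Lipschitz coefficients of linear growth.
Picard iteration and the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities now apply.
Their constants are uniform because $\Sigma$ is bounded.
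\end{proof}

\subsection{Relaxed control problem}

For $\QQ\in\cK$ and $\cQ\in\cR$, define
\[
J^\QQ=E^\QQ\Big[\int_0^T\!\!\int\cL(t,X_t,\xi)\,\Lambda_t(d\xi,da)\,dt+\Psi(X_T)\Big],
\qquad J(\cQ)=\sup_{\QQ\in\cQ}J^\QQ.
\]
Under the lift of $u$, the integral $\int\!\!\int h\,M(dt,d\xi)$ becomes $\int h_t(u_t)\,dB_t$.
This is clear for finite sums and extends by continuity. Hence \eqref{rstate} becomes
\eqref{state}, and $J(\cQ^u)=J(u)$. Likewise $J(\cQ^\mu)=J(\mu)$.

It is convenient to gather the noise, the state and the running cost in one process
$Z=(B,Y,\ell)$ with values in $\R^m$, $m=d+n+1$. For a path
$z=(\omega,y,\ell)\in C_0([0,T];\R^m)$ and $x=\Gamma(\omega,y)$, put
\[
\beta(t,z,\xi,a)=\begin{pmatrix}0\\ b+\gamma\cdot a\\ \cL\end{pmatrix},\qquad
\varsigma(t,z,\xi)=\begin{pmatrix}I_d\\ \sigma\\ 0\end{pmatrix},\qquad
g(z)=\ell(T)+\Psi(\omega,x_T),
\]
where the coefficients are evaluated at $(t,\omega,x_t,\xi)$. Then
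$dZ=\int\beta\,d\Lambda_t\,dt+\int\varsigma\,M(dt,d\xi)$ and $J^\QQ=E^\QQ[g(Z)]$.

\subsection{Approximation and existence of a relaxed optimal control}

We first freeze the coefficients on the grid $t_i=iT/N$. Let $\pi_N$ be the projection of $\R^m$
onto the ball of radius $N$, and let $z_0=0$. For $p=(z_1,\dots,z_i)$, let $[p]$ be the path that
interpolates $\pi_Nz_0,\dots,\pi_Nz_i$ linearly at $t_0,\dots,t_i$ and is constant afterwards.
Put
\[
\beta_i(p,\xi,a)=\frac NT\int_{t_i}^{t_{i+1}}\beta(r,[p],\xi,a)\,dr,\qquad
g_N(z_1,\dots,z_N)=g([z_1,\dots,z_N]).
\]
These functions are bounded and continuous. The analogous average of $\varsigma$ has entries in
$\mathcal S$, and it is a continuous function of $(\pi_Nz_j)_j$, which ranges over a compact set.
Using a partition of unity, approximate its $\sigma$-block uniformly within $1/N$, so as to get a
finite sum $\varsigma_i(p,\xi)=\sum_k\varsigma_{ik}(p)\varphi_k(\xi)$ with bounded continuous
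$\varsigma_{ik}$. Define $Z^N=(B,Y^N,\ell^N)$ by $Z^N(0)=0$ and, for $t\in[t_i,t_{i+1}]$,
\begin{equation}\label{euler}
Z^N(t)=Z^N(t_i)+\int_{t_i}^t\!\int\beta_i(p,\xi,a)\,\Lambda_r(d\xi,da)\,dr
+\sum_k\varsigma_{ik}(p)(M^k_t-M^k_{t_i}),
\end{equation}
where $p=(Z^N(t_1),\dots,Z^N(t_i))$. Each $Z^N(t)$ is a continuous $\bar\cF_t$-measurable
function on $\bar\Omega$. Let $J_N^\QQ=E^\QQ[g_N(Z^N(t_1),\dots,Z^N(t_N))]$.

\begin{lemma}[stability]\label{stability}
Under $(A_1)$--$(A_3)$, we have $\delta_N:=\sup_{\QQ\in\cK}|J_N^\QQ-J^\QQ|\to0$. In particular,
$\QQ\mapsto J^\QQ$ is continuous on $\cK$.
\end{lemma}

\begin{proof}
For $t\in[t_i,t_{i+1})$, write $\beta^N(t,z,\cdot)=\beta_i(z(t_1),\dots,z(t_i),\cdot)$, and
similarly $\varsigma^N$. We claim that, for every compact set $\mathbb K$ of paths,
\begin{equation}\label{coef}
\int_0^T\sup_{z\in\mathbb K,\,\xi,\,a}\big(|\beta^N-\beta|^2+|\varsigma^N-\varsigma|^2\big)
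(t,z,\xi,a)\,dt\longrightarrow0.
\end{equation}
For large $N$ the projection $\pi_N$ does not act on $\mathbb K$. By the Arzel\`a--Ascoli
theorem, all stopped paths and all stopped interpolations of elements of $\mathbb K$ lie in one
compact set $\mathbb K'$. The map $t\mapsto\beta(t,\cdot)$ is bounded and measurable with values
in the separable Banach space $C(\mathbb K'\times\A\times\Sigma)$. So its averages over the grid
intervals converge to it in $L^2(dt)$. Moreover $\beta(t,\cdot)$ is uniformly continuous on this
set, and $\|[z(t_1),\dots,z(t_i)]-z(\cdot\wedge t)\|\to0$ uniformly in $z\in\mathbb K$. Dominated
convergence gives \eqref{coef} for $\beta$, and the same argument applies to $\varsigma$.

The projection $\pi_N$ does not increase the $y$-component, so the frozen coefficients obey the
growth bounds of the original ones, uniformly in $N$. By the BDG and Gronwall inequalities, all
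moments of $\|Z\|$ and $\|Z^N\|$ are bounded, and the increments of both processes over $[s,t]$
have fourth moments at most $C|t-s|^2$, uniformly in $N$ and $\QQ$. Given $\eps>0$, there is
therefore a compact set $\mathbb K$ with $\QQ(Z\in\mathbb K,Z^N\in\mathbb K)\ge1-\eps$ for all
$N$ and $\QQ$.

By \eqref{coef} and the Cauchy--Schwarz inequality, $Y^N$ solves the equation for $Y$ up to a
remainder $R^N$ with $\sup_\QQ E^\QQ\|R^N\|^2\le o(1)+C\sqrt\eps$. Since $\eps$ is arbitrary,
Gronwall's inequality gives $\sup_\QQ E^\QQ\|Y^N-Y\|^2\to0$. The drift of $\ell$ depends on the
path only through $(\omega,y)$, and for each $t$ it is uniformly continuous on compact sets.
Together with \eqref{coef} and dominated convergence, this gives $\|\ell^N-\ell\|\to0$ in
probability, uniformly in $\QQ$. Since $g$ is uniformly continuous on $\mathbb K'$, the payoffs
converge in the same sense. They are bounded in $L^2$, so $\delta_N\to0$. Finally, each
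$J_N^\QQ$ is continuous in $\QQ$.
\end{proof}

The next lemma takes the place of the chattering lemma. The strict control that it produces
reacts to the current volatility.

\begin{lemma}\label{key}
For every $N$ and $\eps>0$ there is $u\in\cU$ such that
\[
\sup_{\QQ\in\cQ^u}J_N^\QQ\le\sup_{\QQ\in\cQ}J_N^\QQ+\eps\qquad\text{for all }\cQ\in\cR.
\]
If $\sigma$ does not depend on the control, $u$ is a single $\FF$-progressive process.
\end{lemma}

\begin{proof}
We fix $N$, on which constants may now depend. Divide each interval $[t_i,t_{i+1}]$ into $k$
steps of length $h=T/(Nk)$. We shall let $h\to0$.

\emph{Step 1: two schemes.} Put
$\Theta_i(p,\xi,a)=(\beta_i,\varsigma_ia\varsigma_i^\top)\in\R^m\times\mathbb S^m$. Let $D$ be a
nonempty compact convex subset of the closed convex hull of the ranges of the $\Theta_i$. Let
$\cN_h(D)$ be the set of laws $\nu$ on $\R^m$ such that
\[
\int|y|^4\,d\nu\le ch^2,\qquad
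\dist\Big(\frac1h\Big(\int y\,d\nu,\int yy^\top d\nu\Big),D\Big)\le c\sqrt h.
\]
We choose the constant $c$ so that the following holds.
\begin{itemize}
\item[(M)] Suppose that on $[s,s+h]$ the drift density and the bracket density of a continuous
semimartingale lie, as a pair, in such a set $D$, known at time $s$. Then the conditional law of
its increment, given the past at time $s$, is a.s.\ in $\cN_h(D)$.
\end{itemize}
This is possible for three reasons. BDG bounds the fourth moment. The first two conditional
moments are the conditional means of the integrated densities, up to $O(h^{3/2})$. And $D$ is
convex.

By (M), $\cN_h(D)$ contains the Gaussian law with mean and covariance $h\theta$, for each
$\theta\in D$. By the fourth moment bound, all the $\cN_h(D)$ lie in one weakly compact set, and
$D\mapsto\cN_h(D)$ has a closed graph for the Hausdorff distance.

Choose finite $h$-nets $\Sigma_h\subset\Sigma$ and $\A_h\subset\A$, and partition $\Sigma$ into
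finitely many Borel cells of diameter at most $h$. Let $\Phi_h$ be the finite set of maps
$\phi:\Sigma\to\A_h$ that are constant on the cells. The sets
\[
D^+(p,\phi)=\overline{\operatorname{conv}}\{\Theta_i(p,\phi(a),a):a\in\Sigma\},\qquad
D^-(p,a)=\operatorname{conv}\{\Theta_i(p,\xi,a):\xi\in\A\}
\]
depend continuously on $p$. Define
\begin{align*}
S^+_iw(p,z)&=\min_{\phi\in\Phi_h}\ \sup_{\nu\in\cN_h(D^+(p,\phi))}\int w(p,z+y)\,\nu(dy),\\
S^-_iw(p,z)&=\max_{a\in\Sigma_h}\ \inf_{\nu\in\cN_h(D^-(p,a))}\int w(p,z+y)\,\nu(dy).
\end{align*}
Both operators are monotone and commute with the addition of constants. If $w$ is bounded and
upper semicontinuous, so is each supremum in $S_i^+w$, by the closed graph property and the
portmanteau theorem. Hence $S_i^+w$ is upper semicontinuous, and the first minimizing $\phi$ is a
Borel function of $(p,z)$. The symmetric statement holds for $S_i^-$ and lower semicontinuous
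$w$. Set $w_N^\pm=g_N$ and
\[
w_i^\pm(p)=\big((S_i^\pm)^kw_{i+1}^\pm\big)(p,z_i),\qquad p=(z_1,\dots,z_i).
\]
These functions are bounded by $\|g_N\|$, and $w_0^\pm$ are numbers. For $s=t_i+jh$, put
\[
W^\pm_s=\big((S_i^\pm)^{k-j}w^\pm_{i+1}\big)(p,Z^N(s)),\qquad p=(Z^N(t_1),\dots,Z^N(t_i)).
\]
Then $W_0^\pm=w_0^\pm$, and $E^\QQ[W_T^\pm]=J_N^\QQ$.

\emph{Step 2: a strict control.} Under each $\PP\in\cP$ we define $u^\PP$, its lift and $Z^N$
step by step. At time $s=t_i+jh$, $j<k$, take $\cF_s$-measurable versions of $p$ and $Z^N(s)$.
Let $\phi$ be the first minimizer for the outermost operator in $W_s^+$, and put
\[
u^\PP_t=\phi(\hat a_t),\qquad t\in[s,s+h).
\]
An It\^o integral computed under $\PP$ is also a version of the integral under any $\PP'\ll\PP$.
So $u\in\cU$, by induction on the steps. If $\sigma$ is uncontrolled, every $M^l$ equals $B$, and
the construction is pathwise and does not involve $\PP$.

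On $[s,s+h)$ the densities of $Z^N$ are $\Theta_i(p,\phi(\hat a_t),\hat a_t)\in D^+(p,\phi)$. By
(M), $W^+$ is a $\PP$-supermartingale. Hence $J_N^\QQ\le w_0^+$ for all $\QQ\in\cQ^u$.

\emph{Step 3: a lower bound.} Let $\cQ\in\cR$ and start from any of its members. We modify this
law successively at $s=0,h,\dots,T-h$. At time $s$, let $\alpha_s\in\Sigma_h$ be the first
maximizer for the outermost operator in $W_s^-$. It is $\bar\cF_s$-measurable. Apply
Definition~\ref{relaxed} with the weights $\mathbf 1_{\{\alpha_s=a\}}$ and the laws of Brownian
motion with covariance $a$, for $a\in\Sigma_h$. Later modifications do not change the law on
$\bar\cF_{s+h}$.

We end with $\QQ\in\cQ$ under which $\Lambda_t=\mu_t\otimes\delta_{\alpha_s}$ on each
$[s,s+h)$. There the densities of $Z^N$ are
$\int\Theta_i(p,\xi,\alpha_s)\mu_t(d\xi)\in D^-(p,\alpha_s)$. By (M), $W^-$ is a
$\QQ$-submartingale. Hence $J_N^\QQ\ge w_0^-$.

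\emph{Step 4: the bounds meet.} It remains to prove that $\limsup_hw_0^+\le\liminf_hw_0^-$. Put
\[
\overline w_i(p)=\limsup_{h\to0,\ p'\to p}w_i^+(p'),\qquad
\underline w_i(p)=\liminf_{h\to0,\ p'\to p}w_i^-(p').
\]
We show that $\overline w_i\le\underline w_i$ by backward induction. For $i=N$ both equal $g_N$.
Assume the inequality for $i+1$, and fix $p=(z_1,\dots,z_i)$. Let
$U_j^\pm=(S_i^\pm)^jw_{i+1}^\pm$ for all $j\ge0$. For $s\ge0$ and $z\in\R^m$, let $U^+(s,z)$ be
the upper limit of $U_j^+(p',z')$, and $U^-(s,z)$ the lower limit of $U_j^-(p',z')$, as $h\to0$
and $(jh,p',z')\to(s,p,z)$. These functions are bounded, and respectively upper and lower
semicontinuous. We apply Lemma~\ref{comparison} with
\[
H(q,X)=\max_{a\in\Sigma}\min_{\xi\in\A}\Big\{\beta_i(p,\xi,a)\cdot q
+\tfrac12\tr\big(\varsigma_i(p,\xi)\,a\,\varsigma_i(p,\xi)^\top X\big)\Big\}.
\]

Let $\psi\in C_b^3(\R^m)$. Taylor's formula shows that the supremum of $\int\psi(z+y)\nu(dy)$ over
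$\cN_h(D)$ equals
\[
\psi(z)+h\max_{(\theta_1,\theta_2)\in D}\big\{\theta_1\cdot D\psi(z)
+\tfrac12\tr(\theta_2D^2\psi(z))\big\}+O(h^{3/2}),
\]
and similarly for the infimum. The values of $\phi$ on different cells can be chosen
independently. So the minimum over $\phi$ of the supremum over $a$ is the maximum over cells of
the minimum over $\xi\in\A_h$ of the supremum over that cell. As $\Theta_i$ is uniformly
continuous on compact sets, we get for \emph{both} signs
\begin{equation}\label{consistency}
S_i^\pm\psi(p',z)=\psi(z)+hH(D\psi(z),D^2\psi(z))+o(h)\qquad\text{as }h\to0,\ p'\to p.
\end{equation}
This is uniform in $z$ and over bounded subsets of $C_b^3$.

Consider first $s=0$. Fix $z$ and $\eps'>0$. By the definition of $\overline w_{i+1}$ and
boundedness, there is $\psi\in C_b^3$ such that $\psi(z)=\overline w_{i+1}(p,z)+\eps'$, and
$w_{i+1}^+(p',\cdot)\le\psi$ for small $h$ and $p'$ near $p$. By \eqref{consistency} and
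induction, $U_j^+(p',\cdot)\le\psi+Cjh$. Thus $U^+(0,z)\le\overline w_{i+1}(p,z)$. Symmetrically,
$U^-(0,z)\ge\underline w_{i+1}(p,z)$. So $U^+\le U^-$ at $s=0$.

Next, let a smooth function $\psi$ touch $U^+$ from above at $(s,z)$, with $s>0$. Without
changing its first and second derivatives there, we may assume that $\psi\in C_b^\infty$, that the
contact is strict and global, and that $\psi\ge\|g_N\|+1$ outside a compact subset of
$\{s>0\}$. Take a sequence that realizes the upper limit $U^+(s,z)$, with parameters $p_h\to p$.
Along it, let $(j_h,z_h)$ maximize $U_j^+(p_h,z')-\psi(jh,z')$ over $(j,z')$. The maximum is
attained for small $h$, and its lower limit is nonnegative. Since the contact is strict,
$(j_hh,z_h)\to(s,z)$. As $S_i^+$ is monotone and commutes with constants,
\[
\psi(j_hh,z_h)\le S_i^+\big[\psi((j_h-1)h,\cdot)\big](p_h,z_h).
\]
By \eqref{consistency}, $\partial_s\psi\le H(D\psi,D^2\psi)$ at $(s,z)$. So $U^+$ is a
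subsolution, and symmetrically $U^-$ is a supersolution. Lemma~\ref{comparison} gives
\[
\overline w_i(p)\le U^+(T/N,z_i)\le U^-(T/N,z_i)\le\underline w_i(p).
\]
This completes the induction. It now suffices to choose $h$ with $w_0^+\le w_0^-+\eps$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume $(A_1)$--$(A_3)$. There is a relaxed control $\widehat\cQ\in\cR$ such that
\[
J(\widehat\cQ)=\min_{\cQ\in\cR}J(\cQ)=\inf_{u\in\cU}J(u).
\]
If $\sigma$ does not depend on the control, this number is also the infimum of $J$ over the
$\FF$-progressive $\A$-valued processes, over $\cU_0$, and over $\cR_0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{embed}, none of the infima is smaller than $v:=\inf_\cR J$. By
Lemma~\ref{stability}, the control $u$ of Lemma~\ref{key} satisfies
$J(u)\le v+\eps+2\delta_N$. So all the infima equal $v$.

Choose $u^j\in\cU$ with $J(u^j)\to v$. Since $\cK$ is compact and metrizable, we may assume that
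the closures of the sets $\cQ^{u^j}$ converge in the Hausdorff distance to a nonempty compact set
$\cQ_\infty\subset\cK$. Every $\QQ\in\cQ_\infty$ is the limit of a sequence
$\QQ_j\in\cQ^{u^j}$, and every cluster point of such a sequence is in $\cQ_\infty$. By
Lemma~\ref{stability}, $J^\QQ\le v$ on $\cQ_\infty$. The set $\cQ_\infty$ need not lie in
$\cK_0$, because the volatility may oscillate together with the controls. We put
\[
\widehat\cQ=\cQ_\infty\cap\cK_0,
\]
and it suffices to show that $\widehat\cQ$ is a relaxed control.

Fix $s<T$ and $\PP_1,\dots,\PP_r\in\cP$. Let $\Xi$ be the pair formed by the increments of $B$
after $s$ and the measure $\Lambda(s+dt,\A,da)$ on $[0,T-s]\times\Sigma$. It is a continuous
function on $\bar\Omega$. Let $\widetilde\PP_i$ be the law under $\PP_i$ of
$(B,\delta_{\hat a_t}(da)\,dt)$ restricted to $[0,T-s]$. We claim that, for every
$\QQ\in\cQ_\infty$ and all weights $\psi_i$ as in Definition~\ref{relaxed}, there is
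$\QQ'\in\cQ_\infty$ such that
\begin{equation}\label{continuation}
E^{\QQ'}[f_1\,f_2(\Xi)]=\sum_iE^\QQ[f_1\psi_i]\int f_2\,d\widetilde\PP_i
\end{equation}
for all bounded continuous $f_1,f_2$ with $f_1$ measurable for $\bar\cF_s$.

Suppose first that the $\psi_i$ are continuous. Write $\QQ=\lim\QQ_j$ with $\QQ_j\in\cQ^{u^j}$,
and let $\QQ_j'\in\cQ^{u^j}$ be given by Definition~\ref{relaxed}. Under a law in $\cK_0$, the
second component of $\Xi$ is $\delta_{\hat a_t}(da)\,dt$ computed from the first. So
\eqref{continuation} holds for $(\QQ_j,\QQ_j')$, and any cluster point $\QQ'$ of $(\QQ_j')$ proves
the claim. In general, approximate $(\psi_i)$ in $L^1(\QQ)$ by continuous
$\bar\cF_s$-measurable weights, and take a cluster point in the compact set $\cQ_\infty$.

Identity \eqref{continuation} says that $\QQ'=\QQ$ on $\bar\cF_s$, and that $\Xi$ has conditional
law $\sum\psi_i\widetilde\PP_i$. In particular, the $\Sigma$-marginal of $\Lambda_t$ is a Dirac
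mass for a.e.\ $t>s$, $\QQ'$-a.s. With $s=0$ this shows that $\widehat\cQ$ is nonempty. If
$\QQ\in\widehat\cQ$, the marginal is a Dirac mass for a.e.\ $t\le s$ as well, so
$\QQ'\in\widehat\cQ$. Hence $\widehat\cQ\in\cR$.
\end{proof}

\begin{remark}
Without memory, the neutral term may be controlled too. Suppose that the data depend on $x$ only
through $x(0)$, and that $Q(t,x(0),\xi)$ is continuous, bounded at $x(0)=0$, and $k_0$-Lipschitz
in $x(0)$ with $k_0<1$. Put $Y(t)=X(t)-Q(t,X(t),u_t)$, and let the initial condition and the
terminal cost be given in terms of $Y$. Then $X(t)$ is a continuous function of
$(t,B,Y(t),u_t)$, Lipschitz in $Y(t)$. Substituting it gives a problem with $Q=0$ and a
controlled diffusion, to which Theorem~\ref{main} applies.
\end{remark}

\subsection{Existence of a strong relaxed optimal control in the scalar case}

We now add the structural hypotheses of \cite{ebrk}, but keep $k_0<1$ and an arbitrary dimension
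$d$.
\begin{description}
\item[$(A_4)$] We have $n=1$, the coefficient $\sigma$ does not depend on $\xi$, and all data
depend on $x$ only through $x(0)$. The functions $b,\gamma,\sigma,\cL,\Psi$ are bounded, and
Lipschitz in $x(0)$ uniformly in the other variables.
\end{description}
By \eqref{neutral}, $X(t)$ is then a continuous function of $(t,B,Y(t))$, Lipschitz in $Y(t)$. In
this subsection $Y_t$ denotes the value $Y(t)$. The problem takes the form
\[
dY_t=f(t,Y_t,\mu_t)\,dt+\tilde\sigma(t,Y_t)\,dB_t,\qquad
J(\mu)=\widehat E\Big[\int_0^TL(t,Y_t,\mu_t)\,dt+\tilde\Psi(Y_T)\Big],
\]
with $Y_0=0$. Here $f$ and $L$ are the integrals of $b+\gamma\cdot\hat a_t$ and of $\cL$ against
$\mu_t$. All four functions are bounded and Lipschitz in $y$. Let $v$ be the value in
Theorem~\ref{main}, and let $\cR_*\subset\cR_0$ consist of the $\FF^*$-progressive controls. We
shall build a minimizing sequence in $\cR_*$ whose upper limit of trajectories is an optimal
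trajectory.

We first need versions that do not depend on $\PP$; the argument is that of \cite{kar}. Let $y$ be
$\FF^*$-progressive, with $y_0$ constant and
\begin{equation}\label{holder}
\widehat E|y_t-y_s|^4\le C|t-s|^2.
\end{equation}
Under each $\PP$ it has a continuous modification, and the laws of $(B,y)$ are tight. By
\eqref{coef}, the Riemann sums formed with the frozen coefficients converge to
$\int_0^\cdot\tilde\sigma(t,y_t)\,dB_t$ in $L^2(\PP)$ for the supremum norm, uniformly in $\PP$.
Their upper limit along a subsequence with summable errors is an $\FF^*$-progressive version of
the integral, valid under every $\PP$. (Here and below, infinite upper limits are replaced by
$0$.) The Picard iterates of the state equation satisfy \eqref{holder} and converge with summable
errors, uniformly in $\PP$. So, for $\mu\in\cR_*$, the state $Y^\mu$ has such a version too. It is
$\FF$-progressive if $\mu$ is. The same holds for any deterministic starting time and point.

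Below, $h$ and $h'$ denote numbers of the form $T2^{-k}$, and their multiples in $[0,T]$ are
called dyadic times. For an adapted process $S$, put
\[
e_h^\PP(S)=E^\PP\sum_{0\le i<T/h}\big(E^\PP[S_{(i+1)h}-S_{ih}\mid\cF_{ih}]\big)^+.
\]
This quantity is subadditive in $S$, and for $h'\le h$,
\begin{equation}\label{eh}
E^\PP[S_T-S_0]\le e_h^\PP(S)\le e_{h'}^\PP(S),\qquad e_h^\PP(S)\le\frac{2T}h\sup_tE^\PP|S_t|.
\end{equation}

\begin{lemma}\label{value}
For dyadic $t$ there are $\cF_t^*$-measurable functions $V(t,y)$, uniformly bounded and uniformly
Lipschitz in $y$, with $V(0,0)=v$ and $V(T,\cdot)=\tilde\Psi$ a.s.\ under every $\PP$, such that
the following holds. For $\mu\in\cR_*$, put
\[
S^\mu_t=V(t,Y^\mu_t)+\int_0^tL(r,Y^\mu_r,\mu_r)\,dr,\qquad
e_h(\mu)=\sup_{\PP\in\cP}e_h^\PP(S^\mu).
\]
\begin{enumerate}
\item[(i)] For all $\mu\in\cR_*$ and $\PP\in\cP$, the process $V(t,Y_t^\mu)-Ct$ is a
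$\PP$-supermartingale.
\item[(ii)] For all $h$ and $\eps>0$ there is $\mu\in\cR_*$ with $e_h(\mu)\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{main}, there are $\FF$-progressive strict controls $u^j$ with $J(u^j)\to v$. Let
$\chi^j(t,\zeta)$ be the random cost incurred on $[t,T]$ when $u^j$ is used from the state
$\zeta$ at time $t$. For constant $\zeta$ it is a bounded Borel function on $\Omega$. By
Gronwall's inequality there is $C_0$ such that, under every $\PP$,
\[
E^\PP\big[|\chi^j(t,\zeta)-\chi^j(t,\zeta')|\bigm|\cF_t\big]\le C_0|\zeta-\zeta'|
\]
for $\cF_t^*$-measurable $\zeta,\zeta'$. Define
\[
V^j(t,y)=\inf_{y'\text{ rational}}\big(\widehat E_t[\chi^j(t,y')]+C_0|y-y'|\big),\qquad
V=\inf_jV^j.
\]
By Proposition~\ref{nvh}(ii) and the last estimate, $\PP$-a.s.,
\[
V^j(t,\zeta)=\esssup_{\PP'\in\cP,\ \PP'=\PP\text{ on }\cF_t}E^{\PP'}[\chi^j(t,\zeta)\mid\cF_t].
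\]
This holds first for rational constants $\zeta$, then for rational-valued $\zeta$, and then for
all $\cF_t^*$-measurable $\zeta$ by uniform approximation. In particular, $V$ has the stated
values at $t=0$ and $t=T$.

Let $s<t$, and let $Y$ be the state under $u^j$ started from $\zeta$ at time $s$. For a rational
constant $\zeta$, the flow property and the last display give
$\widehat E_t[\chi^j(s,\zeta)]=\int_s^tL\,dr+V^j(t,Y_t)$. So, by Proposition~\ref{nvh}(ii),
\begin{equation}\label{dpp}
E^\PP\Big[\int_s^tL(r,Y_r,\delta_{u^j_r})\,dr+V(t,Y_t)\Bigm|\cF_s\Big]\le V^j(s,\zeta).
\end{equation}
This extends to all $\cF_s^*$-measurable $\zeta$ as above.

For (i), take $\zeta=Y_s^\mu$. Since $f$ is bounded and the diffusion is uncontrolled,
$E^\PP[|Y_t-Y_t^\mu|\mid\cF_s]\le C(t-s)$. Hence
$E^\PP[V(t,Y_t^\mu)\mid\cF_s]\le V^j(s,Y_s^\mu)+C(t-s)$, and we take the infimum over $j$.

For (ii), on $[ih,(i+1)h)$ use $u^j$, where $j$ is the first index such that
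$V^j(ih,Y^\mu_{ih})\le V(ih,Y^\mu_{ih})+\eps h/T$. This defines $\mu\in\cR_*$ recursively, and
\eqref{dpp} gives $e_h(\mu)\le\eps$.
\end{proof}

By \eqref{eh}, $J(\mu)\le v+e_h(\mu)$. The next lemma shows that these errors essentially add up
when one takes the maximum of two trajectories.

\begin{lemma}\label{max}
For all $h$ and $\eps>0$ there is $h'\le h$ with the following property. For any
$\mu^1,\mu^2\in\cR_*$, with states $Y^1,Y^2$, there is $\mu\in\cR_*$ such that
\[
\widehat E\|Y^\mu-Y^1\vee Y^2\|\le\eps,\qquad e_h(\mu)\le e_{h'}(\mu^1)+e_{h'}(\mu^2)+\eps.
\]
\end{lemma}

\begin{proof}
Let $\kappa,\rho\in(0,1)$. Choose a smooth nondecreasing function $\vartheta$, equal to $0$ on
$(-\infty,0]$ and to $1$ on $[\rho,\infty)$, such that
\[
|x\vartheta'(x)|+|x^2\vartheta''(x)|\le\kappa.
\]
One may take $\vartheta(x)=\vartheta_0(1+c\log(x/\rho))$ for $x>0$, where $\vartheta_0$ is a
smooth step from $0$ to $1$ on $[0,1]$ and $c>0$ is small. Constants $C$ do not depend on
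$\kappa,\rho,h,h'$, while constants $C_\vartheta$ may depend on $\vartheta$. Put
\[
\Delta=Y^2-Y^1,\qquad\lambda=\vartheta(\Delta),\qquad\mu=(1-\lambda)\mu^1+\lambda\mu^2,\qquad
\bar Y=Y^1+\int_0^\Delta\vartheta(x)\,dx.
\]
Then
\begin{equation}\label{close}
|\bar Y-Y^1\vee Y^2|\le\rho,\qquad(1-\lambda)|\bar Y-Y^1|+\lambda|\bar Y-Y^2|\le\rho.
\end{equation}

Fix $\PP\in\cP$. The process $\Delta$ has bounded drift, and
$d\langle\Delta\rangle\le C\Delta^2dt$. By It\^o's formula,
\[
d\bar Y=(1-\lambda)\,dY^1+\lambda\,dY^2+\tfrac12\vartheta'(\Delta)\,d\langle\Delta\rangle,
\]
and the last term is at most $C\rho\,dt$. Since $f$ is affine in the control, \eqref{close} shows
that $\bar Y$ solves the state equation for $\mu$, up to errors at most $C\rho$ in both
coefficients. Thus $E^\PP\|Y^\mu-\bar Y\|^2\le C\rho^2$.

For $l=1,2$, write $V^l_t=V(t,Y^l_t)$, $L^l_t=L(t,Y^l_t,\mu^l_t)$ and $S^l=S^{\mu^l}$. Put
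$R=V^2-V^1$, so that $|R|\le C|\Delta|$, and
\[
\bar S_t=V^1_t+\lambda_tR_t+\int_0^t\big(L^1_r+\lambda_r(L^2_r-L^1_r)\big)\,dr.
\]
By \eqref{close} and the Lipschitz bounds, $E^\PP|S^\mu_t-\bar S_t|\le C\rho$. So \eqref{eh} gives
\begin{equation}\label{coarse}
e_h^\PP(S^\mu)\le e_{h'}^\PP(\bar S)+C\rho/h.
\end{equation}

Let $\delta$ denote the increment over a step $[s,s+h']$ of the finer grid. Then
\begin{equation}\label{increment}
\delta\bar S=(1-\lambda_s)\,\delta S^1+\lambda_s\,\delta S^2+R_s\,\delta\lambda
+\delta R\,\delta\lambda+\int_s^{s+h'}(\lambda_r-\lambda_s)(L^2_r-L^1_r)\,dr.
\end{equation}
The first two terms contribute at most $e_{h'}(\mu^1)+e_{h'}(\mu^2)$ to $e_{h'}^\PP(\bar S)$. By
It\^o's formula and the choice of $\vartheta$, we have $d\lambda=\alpha\,dt+\alpha'\,dB$ with
\[
|\alpha|\le C_\vartheta,\qquad|\Delta\,\alpha|\le C\kappa,\qquad|\alpha'|\le C\kappa.
\]
Using $|R_s|\le C|\Delta_r|+C|\Delta_r-\Delta_s|$ and summing over the steps, we obtain
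\[
\sum E^\PP\big|R_sE^\PP[\delta\lambda\mid\cF_s]\big|\le C\kappa+C_\vartheta\sqrt{h'},\qquad
\sum E^\PP(\delta\lambda)^2\le C\kappa^2+C_\vartheta h'.
\]
A supermartingale $W$ with values in $[0,c']$ satisfies
\[
\sum E(\delta W)^2=E[W_T^2-W_0^2]-2\sum E[W_s\,\delta W]\le3c'^2.
\]
So Lemma~\ref{value}(i) gives $\sum E^\PP(\delta R)^2\le C$. By the Cauchy--Schwarz inequality,
the fourth term in \eqref{increment} contributes at most $C\kappa+C_\vartheta\sqrt{h'}$. The last
term contributes at most $C_\vartheta\sqrt{h'}$. With \eqref{coarse},
\[
e_h(\mu)\le e_{h'}(\mu^1)+e_{h'}(\mu^2)+C\kappa+C\rho/h+C_\vartheta\sqrt{h'}.
\]
Choose $\kappa$ and $\rho$ small, and then $h'$ small.
\end{proof}

\begin{theorem}\label{scalar}
Assume $(A_1)$--$(A_4)$. There is a strong relaxed control $\widehat\mu\in\cR_0$ such that
\[
J(\widehat\mu)=\min_{\mu\in\cR_0}J(\mu)=\inf_{u\in\cU_0}J(u).
\]
\end{theorem}

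\begin{proof}
\emph{Step 1: the trajectory.} Let $\eps_j=2^{-j}$ and $h_1=T$. Let $h_{j+1}$ be given by
Lemma~\ref{max} for $(h_j,\eps_j)$. By Lemma~\ref{value}(ii), choose $\mu^j\in\cR_*$, with state
$Y^j$, such that $e_{h_{j+1}}(\mu^j)\le\eps_j$. Put $\nu^{k,k}=\mu^k$. For $j<k$, let $\nu^{j,k}$
be obtained from $\mu^j$ and $\nu^{j+1,k}$ by Lemma~\ref{max} with $(h_j,\eps_j)$. Backward
induction on $j$ gives $e_{h_j}(\nu^{j,k})\le4\eps_j$, and
\begin{equation}\label{nested}
J(\nu^{j,k})\le v+4\eps_j,\qquad
\widehat E\Big\|Y^{\nu^{j,k}}-\max_{j\le l\le k}Y^l\Big\|\le2\eps_j.
\end{equation}
Define $Y_t^*=\limsup_jY_t^j$. This process is $\FF^*$-progressive and does not depend on $\PP$.

Fix $\PP\in\cP$. The maxima in \eqref{nested} are bounded in $L^1(\PP)$, and are monotone in $k$
and in $j$. By monotone convergence,
\[
\lim_{j\to\infty}\limsup_{k\to\infty}E^\PP\int|Y_t^{\nu^{j,k}}-Y_t^*|\,\mathfrak m(dt)=0
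\]
for every finite measure $\mathfrak m$ on $[0,T]$. Taking $\mathfrak m$ with two atoms and using
Fatou's lemma, we see that $Y^*$ satisfies \eqref{holder}. Now take for $\mathfrak m$ the
Lebesgue measure plus summable atoms at all dyadic times. We obtain controls
$\nu^j=\nu^{j,k(j)}$ whose states converge to $Y^*$ in $L^1(\mathfrak m\otimes\PP)$. As these
states are bounded in $L^4$, they also converge in $L^2$.

\emph{Step 2: a control for each $\PP$.} View the $\nu^j$ as Young measures on
$[0,T]\times\Omega$, equipped with the progressive $\sigma$-field and $dt\otimes\PP$. Since $\A$
is compact, a subsequence converges weakly to a progressive $\cP(\A)$-valued process $\nu^\PP$. As
$f$ and $L$ are Lipschitz in $y$, the drifts and the running costs converge weakly in
$L^2(dt\otimes\PP)$ to $f(t,Y_t^*,\nu_t^\PP)$ and $L(t,Y_t^*,\nu_t^\PP)$. Therefore, $\PP$-a.s.\
for all dyadic $t$,
\begin{equation}\label{limit}
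Y_t^*-\int_0^t\tilde\sigma(r,Y_r^*)\,dB_r=\int_0^tf(r,Y_r^*,\nu_r^\PP)\,dr,
\end{equation}
and by \eqref{nested},
\begin{equation}\label{limitcost}
E^\PP\Big[\int_0^TL(t,Y_t^*,\nu_t^\PP)\,dt+\tilde\Psi(Y_T^*)\Big]\le v.
\end{equation}

\emph{Step 3: one control for all $\PP$.} Since $Y^*$ satisfies \eqref{holder}, the left side of
\eqref{limit} has an $\FF^*$-progressive version that does not depend on $\PP$. Form its
difference quotient over the last dyadic interval of level $k$ completed by time $t$, and let
$f_t^*$ be the upper limit as $k\to\infty$. Then $f^*$ is $\FF^*$-progressive. By Lebesgue's
differentiation theorem, $f_t^*=f(t,Y_t^*,\nu_t^\PP)$, $dt\otimes\PP$-a.e., for every $\PP$.

For $(F_1,F_2,c)\in C(\A)^2\times\R$, consider the minimizers of $\int F_2\,d\nu$ among the
$\nu\in\cP(\A)$ with $\int F_1\,d\nu=c$. The minimum is lower semicontinuous on the closed set
where the constraint is feasible. So these sets of minimizers are the compact sections of a Borel
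set, and they admit a Borel selection \cite[Theorem~18.18]{kechris}. Extend it by a fixed value
where the constraint is infeasible. Evaluating it at
$(f(t,Y_t^*,\delta_\cdot),L(t,Y_t^*,\delta_\cdot),f_t^*)$ gives $\widehat\mu\in\cR_*$ such that,
$dt\otimes\PP$-a.e.\ for every $\PP$,
\[
f(t,Y_t^*,\widehat\mu_t)=f(t,Y_t^*,\nu_t^\PP),\qquad
L(t,Y_t^*,\widehat\mu_t)\le L(t,Y_t^*,\nu_t^\PP).
\]
By \eqref{limit} and uniqueness, the continuous modification of $Y^*$ under $\PP$ is
$Y^{\widehat\mu}$. By \eqref{limitcost}, $J(\widehat\mu)\le v$. Theorem~\ref{main} completes the
proof.
\end{proof}

\begin{remark}
Under our standing assumptions on the dependence on $(t,\omega)$, Theorem~\ref{scalar} gives both
assertions of the main theorem of \cite{ebrk}, with $k_0<1$ in place of $k_0<1/4$. The value
$k_0=1$ cannot be allowed, since $Q(t,x)=x(0)$ makes the left side of \eqref{state} vanish.
\end{remark}

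\section{Examples}\label{examples}

We show that Theorem~\ref{scalar} extends neither to problems with memory nor to higher
dimensions. Assume that $\Sigma\ne\{0\}$, say $a_{11}>0$ for some $a\in\Sigma$, and let $B^1$ be
the first coordinate of $B$. Take $T=\tau=1$, and let $\eta$, $Q$, $\gamma$ and $\Psi$ vanish.

\medskip\noindent\textbf{Example 1 (scalar, with memory).}
Let $\A=[0,1]$ and $dX(t)=u_t\,dt+dB^1_t$. For $k\ge0$, put $r_k=2^{-k}$, $I_k=[r_{k+1},r_k)$ and
$\theta_k(X)=(X(r_k)-X(r_{k+1}))/r_{k+1}$. Let
\[
\cL(t,X_t,\xi)=r_{k+2}\,\dist\big(\xi-\theta_{k+1}(X),\mathbb Z\big),\qquad t\in I_k,
\]
and $\cL=0$ for $t=0,1$. This cost is bounded, and $2$-Lipschitz for the supremum norm of $X_t$.

\medskip\noindent\textbf{Example 2 (planar, without memory).}
Identify $\R^2$ with $\mathbb C$. Let $\A=\{|\xi|\le4\}$, $dX(t)=u_t\,dt$, and
\[
\cL(t,X_t,\xi)=1\wedge\Big(\big|t^2\xi-(3t+\mathrm i\sin B^1_t)X(t)\big|
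+\big||X(t)|-t^3\big|\Big).
\]
All of $(A_4)$ holds, except that $n=2$.

\begin{proposition}\label{counter}
Both examples satisfy $(A_1)$--$(A_3)$. In both, $\inf_{u\in\cU_0}J(u)=0$, but $J(\mu)>0$ for
every $\mu\in\cR_0$.
\end{proposition}

\begin{proof}
The assumptions are immediate. In Example 1, use $u=0$ before $r_j$, and the fractional part
$\{\theta_{k+1}(X)\}$ on $I_k$ for $k<j$. The cost is at most $r_j$. In Example 2, fix
$s\in(0,1)$ and follow the path
\[
X(t)=t^3\exp\Big(\mathrm i\int_s^{t\vee s}r^{-2}\sin B^1_r\,dr\Big).
\]
Its speed is at most $4$, and its cost is at most $s$. So both infima are $0$.

Let $\PP\in\cP$ be the law of Brownian motion with covariance $a$. For a real function $h$ with
$h(0)=0$ and $h'\in L^2$, put $B^h=B+h\,ae_1/a_{11}$. Its first coordinate is $B^1+h$. By the
Cameron--Martin theorem, the law of $B^h$ is equivalent to $\PP$, and its density stays bounded
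in $L^2(\PP)$ as $\|h'\|_{L^2}\to0$. Approximating a bounded measurable function $\chi$ by
continuous ones, we get
\begin{equation}\label{cm}
\chi(B^h)\to\chi(B)\quad\text{in probability as }\|h'\|_{L^2}\to0.
\end{equation}
Suppose that $J(\mu)=0$. We work under $\PP$, with an $\FF$-progressive version of $\mu$. Then
$X(t)$ is $\cF_t$-measurable, and $\int\cL\,d\mu_t=0$ a.e.

In Example 1, Girsanov's theorem shows that $\theta_k(X)\notin\mathbb Z$ a.s. So $\mu_t$ is the
Dirac mass at $\{\theta_{k+1}(X)\}$ for a.e.\ $t\in I_k$, and
$\theta_k(X)=\{\theta_{k+1}(X)\}+\theta_k(B^1)$. Hence, for every $j$,
\[
\chi:=e^{2\pi\mathrm i\theta_0(X)}
=e^{2\pi\mathrm i\theta_{j+1}(X)}\prod_{k\le j}e^{2\pi\mathrm i\theta_k(B^1)}.
\]
Take $h'=\frac12\mathbf 1_{I_j}$. This shift adds $\frac12$ to $\theta_j(B^1)$ and leaves the
other factors unchanged. So $\chi(B^h)=-\chi(B)$, while $\|h'\|_{L^2}^2=r_{j+1}/4\to0$. This
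contradicts \eqref{cm}.

In Example 2, we have $|X(t)|=t^3$ and $X'(t)=(3/t+\mathrm it^{-2}\sin B^1_t)X(t)$. Hence, for
$0<s<1/2$,
\[
\chi:=X(1)=s^{-3}X(s)\exp\Big(\mathrm i\int_s^1r^{-2}\sin B^1_r\,dr\Big),\qquad|\chi|=1.
\]
Take a smooth $h_0\ge0$, supported in $[1,2]$, with $\int r^{-2}h_0(r)\,dr=\pi$, and put
$h(r)=s\,h_0(r/s)$. Then $\int r^{-2}h(r)\,dr=\pi$ and $\|h'\|_{L^2}^2=s\|h_0'\|_{L^2}^2$. The
shift leaves $X(s)$ unchanged. As $s\to0$, both $B^1$ and $h$ tend to $0$ uniformly on $[s,2s]$.
So the mean value theorem gives
\[
\int_s^{2s}r^{-2}\big(\sin(B_r^1+h(r))-\sin B_r^1\big)\,dr\longrightarrow\pi.
\]
Thus $\chi(B^h)\to-\chi(B)$ in probability, which again contradicts \eqref{cm}.
\end{proof}

\begin{remark}
Adjoin $B^1$ to the state in Example 2. The result is a three-dimensional problem without memory,
with deterministic, bounded, continuous data that are Lipschitz in the state. It satisfies
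hypotheses (H1) and (H2) of \cite{rc} and has no optimal control in $\cR_0$. It does have one in
$\cR$, by Theorem~\ref{main}.
\end{remark}

\begin{remark}\label{chat}
Lemma~\ref{key} cannot be replaced by the usual chattering argument. Let $d=n=1$, $\Sigma=[1,3]$,
$\A=\{-1,1\}$ and
\[
dX(t)=u_t\,(d\langle B\rangle_t-2\,dt),\qquad X(0)=0.
\]
The relaxed control $\mu=\frac12(\delta_{-1}+\delta_1)$ gives $X=0$. For any deterministic
control $u$, the Gaussian law with $\hat a_t=2+u_t$ belongs to $\cP$, and under it $X(T)=T$. So
the states of the rapidly alternating controls that converge to $\mu$ do not converge under
$\widehat E$, contrary to the stability statements in \cite{ebrk,rc}. For the cost
$\widehat E[X(T)]$, each of these controls costs $T$. The strict control that equals $-1$ when
$\hat a_t>2$, and $1$ otherwise, costs $0$.
\end{remark}

\end{document}
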